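# Retention Costs One Logarithm: Optimal Online Routing for Arbitrary LLM Pools under the Switching Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix caching makes the price of an LLM call depend on which models served the earlier steps. Anonymous (2027) measure this switching tax and prove a competitive guarantee for models ordered by capability, a context that only grows, and a benchmark that cannot upgrade early. We treat the problem without these restrictions. Let $K$ be the number of models, and let $\theta$ be the smallest ratio between the price of returning to a cached token and the price of writing it. We give an online policy that is $O(\log K\cdot\log(2/\theta))$-competitive against the best schedule in hindsight, for all price sheets, per-model retentions, quality penalties and prompt sequences. The ratio does not depend on the number of steps, the context length or the spread of prices across models. It is optimal among randomised policies for small $\theta$ and $1/\theta\le K\le 2^{1/\sqrt\theta}$. The overhead can be confined to the tokens that the comparison schedule writes or returns to, while all other costs, including quality, are matched within $1+\varepsilon$. The same guarantee gives tracking regret when quality is observed only after each step. If caches expire after a fixed idle time, the ratio rises to $\Omega(1/\theta)$. On append-only sessions with a common read discount, keep-alive calls restore the logarithmic bound.

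## 1 Introduction

A multi-turn router picks one of $K$ models at each of $T$ steps, and each model bills according to what its own cache holds. Every call is therefore also an investment in later calls to the same model. We ask how close a router can come to the best schedule in hindsight.

**The switching tax.** Anonymous (2027) find that a switch to model $m$ costs

$$d_m(t)=(p^{\rm cw}_m-p^{\rm cr}_m)\,\big(c_{t-1}-q_m\,c_{\rm seen}(m)\big)\tag{1}$$

more than a call on a warm cache. Here $p^{\rm cw}_m\ge p^{\rm cr}_m$ are the write and read prices, $c_{t-1}$ is the context length, $c_{\rm seen}(m)$ is the prefix that $m$ has seen, and $q_m\in[0,1]$ is the retention. A token that $m$ has seen thus costs the *return price* $p^{\rm ret}_m$. We define

$$p^{\rm ret}_m=q_m p^{\rm cr}_m+(1-q_m)p^{\rm cw}_m,\qquad \theta=\min_m\frac{p^{\rm ret}_m}{p^{\rm cw}_m}\ \ge\ 1-\max_m q_m.\tag{2}$$

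Without retention $\theta=1$. With the median prices and measured retentions of that paper, $\theta$ is about 0.09–0.25.

**What was missing.** Their competitive theorem leaves aside pools of incomparable models and contexts that are rewritten. Its ratio depends on context growth, and its benchmark may not anticipate demand. Classical results cover the two extremes of Eq. 1 when the prompt never changes. If a return costs as much as a first visit, routing is a metrical task system with ratio $\Theta(\log K)$. If returns are free, it is online facility location with ratio $O(\log K\log T)$. In between, charging every switch as a first visit gives only $O(\theta^{-1}\log K)$. We show that the right dependence on $1/\theta$ is logarithmic, even when prompts change arbitrarily.

**Contributions.** Table 1 summarises the results. All are proved in App. A.

*Table 1: Results.*

| claim | bound | statement |
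|---|---|---|
| Every pool admits a competitive router | $O(\log K\log(2/\theta))$ | Cor. 1 |
| Warm cost and quality carry almost no overhead | factor $1+\varepsilon$ | Thm. 1 |
| The ratio is optimal | $\Omega(\log K\log(1/\theta))$ for $1/\theta\le K\le2^{1/\sqrt\theta}$ | Thm. 2 |
| Offline planning has a matching threshold | $\Theta(\log(1/\theta))$-approximation | Prop. 1 |
| Quality can be learned after the fact | tracking regret with arbitrary first-visit fees | Cor. 2 |
| Hard expiry calls for keep-alives | $\Omega(1/\theta)$ without them, logarithmic with them | Prop. 2 |

## 2 Related Work

**Cache-aware routing.** The billing model is due to Anonymous (2027). Xue et al. (2026) build a routing platform that tracks each candidate's reusable prefix. Khailo (2026) studies keep-alive costs for one model.

**Online algorithms.** Metrical task systems originate with Borodin et al. (1992). On weighted stars, Bubeck et al. (2019) give $O(\log K)$ guarantees that separate service from movement cost. Alon et al. (2006; 2009) treat online facility location and set cover. Eisenstat et al. (2014) combine one-time opening costs with switching costs offline, and their approximation ratio is logarithmic in the horizon. Our fractional policy adapts the shifted entropy of Buchbinder et al. (2014). Keeping the rounding randomness fixed over time is also an established idea (Eisenstat et al., 2014; An et al., 2015). The main new ingredient is a rounding that controls marginals, unequal switching prices and first visits at once, with no dependence on $T$.

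**Lower bounds.** Our hard sessions are covering instances. For online set cover, Korman (2004) proves a product of two logarithms against efficient algorithms, under a complexity assumption. Doron-Arad & Naor (2026) and Levin (2026) prove unconditional bounds. Levin's loses a doubly logarithmic factor, so we give a direct construction. It borrows Korman's repeated halving and the colouring gadget of Lund & Yannakakis (1994).

**Learning.** Blum & Burch (2000) connect task systems to prediction with experts, and Bousquet & Warmuth (2002) track a small set of experts. The preprint *A Few Experts Suffice* (2026) obtains near-optimal regret when the learner must subscribe to an expert before following it. Cor. 2 concerns switching comparators, unequal fees and changing prompts. We claim nothing new for a fixed comparator with equal fees.

## 3 The Bill and Its Three Parts

**Entries.** A cache *entry* is a nonempty prefix of a prompt. A prompt of $c$ tokens is then a set of $c$ entries, and two prompts share one entry per token of their common prefix. Let $P_t$ be the prompt at step $t$. The proofs allow the $P_t$ to be arbitrary finite sets.

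**Billing.** When model $m$ serves step $t$, an entry $e\in P_t$ costs

- $p^{\rm cr}_m$ if $m$ served step $t-1$ and $e\in P_{t-1}$;
- otherwise $p^{\rm ret}_m$ if $m$ has served an earlier step containing $e$;
- otherwise $p^{\rm cw}_m$.

This is Eq. 1 whenever a discarded prefix never recurs, which covers appending, truncating and summarising. When prefixes recur, as in branching agents, it describes a cache that keeps every branch.

Each step also has an output cost and a quality penalty in $[0,\infty]$, both arbitrary functions of $t$ and $m$. An infinite penalty excludes the model, and at least one model is allowed at each step. Let $s_t(m)$ be the sum of these two costs and $p^{\rm cr}_m|P_t|$.

**Three parts.** Identify a schedule with its sequence of indicator vectors in $\mathbb R^K$. For any sequence $v=(v_t)$ of nonnegative vectors put $v^e_t=v_t\mathbf 1[e\in P_t]$, with $P_0=P_{T+1}=\emptyset$. Given prices $a_{me},b_{me}\ge0$, define

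$$S(v)=\sum_{t,m}s_t(m)v_t(m),\qquad A(v)=\sum_{m,e}a_{me}\max_t v^e_t(m),$$

$$B(v)=\sum_{m,e}b_{me}\sum_t\big(v^e_t(m)-v^e_{t-1}(m)\big)^+,\qquad {\rm cost}=S+A+B,\tag{3}$$

where $\infty\cdot0=0$. For a schedule, $S$ is the warm cost. $A$ charges each pair $(m,e)$ at its first use. $B$ charges it once per *run*, a maximal interval of steps that use the pair. The bill above is exactly Eq. 3 with

$$a_{me}=p^{\rm cw}_m-p^{\rm ret}_m,\qquad b_{me}=p^{\rm ret}_m-p^{\rm cr}_m.$$

Call prices *$\theta$-regular* if $\theta a_{me}\le b_{me}$ and $b_{1e}\le\dots\le b_{Ke}$ for all $m$ and $e$. For a price sheet, the second condition only numbers the models by price. It assumes nothing about their capabilities. The prices above are $(1-\max_m q_m)$-regular. After $b_{me}$ is raised to $p^{\rm ret}_m$ and the models are renumbered, they are regular with the $\theta$ of Eq. 2.

## 4 Policies with Guarantees

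**Setting.** A session $(P_t,s_t)_{t\le T}$ is fixed in advance, as it is for the offline optimum of Anonymous (2027). The policy sees $P_t$ and $s_t$ and then picks a model. It knows neither $T$ nor any later step. Ratios compare total costs, and $K\ge2$.

**Theorem 1 (Three-term guarantee).** *There is a universal constant $C$ such that, for all $\theta,\varepsilon\in(0,1]$ and all $\theta$-regular prices, a randomised online policy $I$ satisfies, on every session and for every schedule $\sigma$,*

$$\mathbb E\,{\rm cost}(I)\le(1+\varepsilon)S(\sigma)+C\log\frac2\varepsilon\,\log\frac K\varepsilon\left[A(\sigma)\log\frac{2}{\theta\varepsilon}+\frac{B(\sigma)}{\varepsilon}\right].\tag{4}$$

As $\varepsilon$ shrinks, the coefficient of first visits grows only polylogarithmically. Only the charge per run is multiplied by $1/\varepsilon$.

**Corollary 1 (Arbitrary pools).** *Under the billing of §3, with $\theta>0$ as in Eq. 2, there is an $O(\log K\cdot\log(2/\theta))$-competitive policy, with no additive term.*

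**The policy.** A first layer keeps a distribution over models. It charges a model for raising its share, and charges it again when that share exceeds the largest share it has had on a given entry. Each step equalises these marginal prices across the pool.

A second layer turns the distribution into calls. It confines itself to a sparse random sample of models, which keeps first visits rare. Renormalising that sample would let movement among cheap models displace an expensive one. Instead, the distribution is cut into slices by price, and the sampling error of each slice is absorbed by the next cheaper slice.

**Theorem 2 (Lower bounds).**

*(i) Take $K\ge16$ identically priced models with $0<\theta\log_2K\le1/16$. Under the billing of §3, every randomised policy has competitive ratio*

$$\Omega\Big(\log K\cdot\log\min\Big\{K,\ \frac1{\theta\log_2K}\Big\}\Big).$$

*This holds with unlimited computation and a prompt that never changes.*

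*(ii) Take one entry present at every step, with $a=0$ and $b=1$, and let $0<\varepsilon\le1/4$. If a policy always satisfies $\mathbb E\,{\rm cost}\le(1+\varepsilon)S(\sigma)+cB(\sigma)$, then $c\ge\lfloor\log_2K\rfloor/(23\varepsilon)$.*

The optimal ratio is therefore $\Theta(\log K\cdot\log(1/\theta))$ whenever $\theta\le1/256$ and $1/\theta\le K\le2^{1/\sqrt\theta}$. Without retention it is $O(\log K)$. Retention lowers the bill of every schedule, yet it increases the value of knowing the future.

**Proposition 1 (Offline planning).** *Under the billing of §3, the cheapest schedule has a randomised polynomial-time $O(\log(2/\theta))$-approximation. For some universal $c>0$ and every sufficiently small fixed $\theta$, approximating it within $c\log(1/\theta)$ is NP-hard.*

**Per-step learning.** Suppose each step also carries losses $\ell_t\in[0,1]^K$, and the whole vector is revealed only after the call. Let $W(\sigma)$ be one plus the number of switches of $\sigma$.

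**Corollary 2 (Losses seen afterwards).** *Eq. 4 remains achievable with the losses included in $S$ and with $B(\sigma)+W(\sigma)$ in place of $B(\sigma)$.*

*In particular, suppose the only other cost is a fee $\Lambda_m\le T$ at the first use of model $m$. For each $W\le T$, one policy satisfies, for all $\sigma$ with $W(\sigma)\le W$,*

$$\mathbb E[\text{loss}+\text{fees}]\le\text{loss}(\sigma)+O\Big(\sqrt{WT}\,\log^2(KT)+\log^3(KT)\sum_{m\text{ used by }\sigma}\Lambda_m\Big).$$

Only the fees of the comparator's own models appear. This is consistent with the linear regret bound of Anonymous (2027), which concerns bandit feedback and $q<1$.

## 5 Cache Expiry

Now give the steps time stamps, and let an entry expire once it has been idle for longer than $\tau$. An expired entry is billed at $p^{\rm cw}_m$. A *keep-alive* reads an unexpired prefix at $p^{\rm cr}_m$ per entry, and its only effect is to reset the timers of those entries.

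**Proposition 2 (Expiry).**

*(i) Without keep-alives, there are sessions on two identically priced models that force ratio at least $1/(8\theta)$ on every randomised policy.*

*(ii) Suppose the context is append-only and all models share an integer ratio $R=p^{\rm cw}_m/p^{\rm cr}_m$. With keep-alives, there is an $O(\log K\cdot\log(2/\theta))$-competitive policy, even when the benchmark also uses them.*

So a bounded gap between the return and write prices does not by itself yield a logarithmic ratio. The way the cache forgets also matters.

## 6 Conclusion

Routing under the switching tax admits guarantees for arbitrary pools and prompts, with no dependence on session length. Retention multiplies the classical $\log K$ by $\log(1/\theta)$, and this factor cannot be removed.

The results have three limits. The bounds are not shown to match when $K$ is subpolynomial or nearly exponential in $1/\theta$. The constants are large, and we make no claim about performance on today's small pools. Finally, the session does not react to the models chosen.

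## A Proofs

### A.1 Notation

Write $|v_t|=\sum_m v_t(m)$. Inequalities between vectors are coordinatewise. Split the run price of step $t$ between kept and new entries:

$$\beta_t(m)=\sum_{e\in P_t\cap P_{t-1}}b_{me},\qquad \nu_t(m)=\sum_{e\in P_t\setminus P_{t-1}}b_{me}.$$

Under regular prices $\beta_t(m)$ is nondecreasing in $m$. For $v\ge0$,

$$B(v)=\sum_{t,m}\Big[\nu_t(m)v_t(m)+\beta_t(m)\big(v_t(m)-v_{t-1}(m)\big)^+\Big].\tag{5}$$

Each sequence $v^e_t(m)$ starts and ends at zero, so its total rise equals its total fall. Hence $B$ is also the weighted total fall, and

$$B(v)\ge\sum_{t,m}\beta_t(m)\big(v_{t-1}(m)-v_t(m)\big)^+.\tag{6}$$

For the same reason $B$ is half a weighted total variation. It is therefore a seminorm on signed sequences, and $B(v^+)\le B(v)$. Since a maximum is at most the total rise, regular prices give $A(v)\le B(v)/\theta$.

### A.2 The fractional policy

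**Lemma 1.** *For any prices and any $\varepsilon\in(0,1]$, let $H=\ln(1+K/\varepsilon)$. A deterministic online rule produces distributions $x_t$ such that, for every schedule $\sigma$,*

$${\rm cost}(x)\le(1+\varepsilon)^2\Big[S(\sigma)+H\,A(\sigma)+\frac{H+2}{\varepsilon}B(\sigma)\Big].$$

*Proof.* Put $h=\varepsilon/K$, $x_0=0$ and $y_t(m,e)=\max_{t'\le t}x^e_{t'}(m)$. For each model allowed at step $t$, define the continuous nondecreasing function

$$\psi_{tm}(\xi)=s_t(m)+\sum_{e\in P_t}a_{me}\Big(\ln\frac{\xi+h}{y_{t-1}(m,e)+h}\Big)^++\frac{\beta_t(m)}\varepsilon\ln\frac{\xi+h}{x_{t-1}(m)+h}+\frac{2\nu_t(m)}\varepsilon.$$

Let $x_t$ minimise $\sum_m\int_0^{x_t(m)}\psi_{tm}$ over distributions on the allowed models. By first-order optimality there is $\lambda_t$ with $\psi_{tm}(x_t(m))\ge\lambda_t$ for every allowed $m$, with equality if $x_t(m)>0$. Some $m$ in the support has $x_t(m)\ge x_{t-1}(m)$, so $\lambda_t\ge0$. Let $L=\sum_t\lambda_t$.

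*The comparator bounds $L$.* We may assume $\sigma$ has finite cost. Sum $\lambda_t\le\psi_{tm}(x_t(m))$ along the models $m$ that $\sigma$ calls.

For a pair $(m,e)$ that $\sigma$ uses, the logarithms multiplying $a_{me}$ are increments of the nondecreasing sequence $\ln(y_t(m,e)+h)$. They sum to at most $\ln\frac{1+h}h=H$. Along one run of $(m,e)$, the logarithms multiplying $b_{me}/\varepsilon$ telescope to at most $H$. The entry is new at most once in the run, which adds 2. Thus

$$L\le S(\sigma)+H\,A(\sigma)+(H+2)B(\sigma)/\varepsilon.$$

*$L$ bounds the policy.* For all $t$ and $m$,

$$(x_t(m)+h)\lambda_t\ \ge\ s_t(m)x_t(m)+\sum_e a_{me}\big(y_t(m,e)-y_{t-1}(m,e)\big)+\frac1\varepsilon\Big[\beta_t(m)\big(x_t(m)-x_{t-1}(m)\big)+2\nu_t(m)x_t(m)\Big].\tag{7}$$

If $x_t(m)>0$, multiply $\lambda_t=\psi_{tm}(x_t(m))$ by $x_t(m)+h$ and use $u\ln(u/u')\ge u-u'$. If $x_t(m)=0$, the right side is at most zero.

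Sum Eq. 7 over all $t$ and $m$. The left side is $(1+\varepsilon)L$. A maximal interval $[t_1,t_2]$ on which $e\in P_t$ contributes

$$b_{me}\big(x_{t_2}(m)-x_{t_1}(m)+2x_{t_1}(m)\big)\ge b_{me}x_{t_1}(m)$$

to the brackets. Since $\varepsilon\le1$,

$$S(x)+A(x)+\sum_{t,m}\nu_t(m)x_t(m)\le(1+\varepsilon)L.$$

Next sum Eq. 7 only over pairs with $x_t(m)>x_{t-1}(m)$, where every term is nonnegative. This gives

$$\sum_{t,m}\beta_t(m)\big(x_t(m)-x_{t-1}(m)\big)^+\le\varepsilon(1+\varepsilon)L.$$

By Eq. 5, the two bounds add to ${\rm cost}(x)\le(1+\varepsilon)^2L$. □

### A.3 Rounding

Assume $\theta$-regular prices. Say that $w$ *lies below* $v$ if, at every step, every model in the support of $w_t$ has index at most that of every model in the support of $v_t$.

**Lemma 2 (Four online operations).**

*(a) Sampling. If $v\ge0$ and $|v_t|\le1$, there is an online random sequence $J$ of indicator or zero vectors with $\mathbb EJ_t=v_t$ and $\mathbb EB(J)=B(v)$.*

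*(b) Thinning. For $v\ge0$ and $c>0$, there is an online sequence $z={\rm thin}_c(v)$ with $0\le z\le v$, $|z_t|=\min\{c,|v_t|\}$ and $B(z)\le B(v)$.*

*(c) Slicing. For distributions $x_t$ and $c\in(0,1]$, let $x^{[c]}_t$ be the first $c$ units of mass of $x_t$ in the order $1,\dots,K$. Then $B(x^{[c]})\le B(x)$.*

*(d) Gating. Let $v,w\ge0$ be fixed, with $|w_t|\le1$ and $w$ below $v$. Let $g_t\in[0,1]$ be random, with $\mathbb Eg_t\le\gamma$ and, for $t\ge2$, $\mathbb E(g_t-g_{t-1})^+\le\gamma'\,|(v_{t-1}-v_t)^+|$. Then $\mathbb EB(gw)\le\gamma B(w)+\gamma'B(v)$.*

*Proof.* (a) Give the missing mass to a dummy state and draw $J_1$ from $v_1$. Afterwards, stay in state $m$ with probability $\min\{1,v_t(m)/v_{t-1}(m)\}$. Otherwise move to a state chosen in proportion to its gain in mass. The marginals are $v_t$, and $m$ is entered with probability $(v_t(m)-v_{t-1}(m))^+$. Apply Eq. 5.

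(b) Set $z_0=0$. At step $t$, start from $\min\{z_{t-1},v_t\}$ and raise coordinates in index order, staying within $v_t$, until the required total is reached. Then $(z_{t-1}-z_t)^+\le(v_{t-1}-v_t)^+$ and $z_{t-1}\le v_{t-1}$. So every fall of $z^e$ is at most the corresponding fall of $v^e$.

(c) New entries cost no more, since $x^{[c]}\le x$. For kept entries, move linearly from $x_{t-1}$ to $x_t$ with velocity $\dot x$. The path has finitely many pieces on which the first index $k$ with cumulative mass at least $c$ is constant. On such a piece the slice has velocity $\dot x(m)$ for $m<k$ and zero for $m>k$. At $k$ its velocity is $-\sum_{m<k}\dot x(m)=\sum_{m\ge k}\dot x(m)$. Because $\beta_t$ is nondecreasing, the weighted rate of rise is at most $\sum_m\beta_t(m)\dot x(m)^+$. Integrate and apply Eq. 5.

(d) We have

$$(g_tw_t-g_{t-1}w_{t-1})^+\le g_t(w_t-w_{t-1})^++(g_t-g_{t-1})^+w_{t-1}.$$

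In Eq. 5, the first term and the new entries together cost at most $\gamma B(w)$ in expectation. Also $\sum_m\beta_t(m)w_{t-1}(m)\le\beta_t(m')$ whenever $v_{t-1}(m')>0$. So the second term costs at most $\gamma'\sum_{t,m'}\beta_t(m')(v_{t-1}(m')-v_t(m'))^+$. Apply Eq. 6. □

**Lemma 3 (Rounding).** *Let $\varepsilon\in(0,1]$. There are $n=O(\log(2/\varepsilon))$, $\alpha=O(\log(2/(\theta\varepsilon)))$ and an online rule that turns any fixed sequence of distributions $x$ into a random schedule $I$ with*

$$\mathbb EI_t\le(1+\varepsilon)x_t,\qquad \mathbb EB(I)=O(n)B(x),\qquad \mathbb EA(I)=O(n\alpha)A(x)+O(n)B(x).$$

*Proof.* Let $n=\lceil\log_2(4/\varepsilon)\rceil$. Choose $\alpha\ge1$ of the stated order so that $\delta=e^{-\alpha/48}$ satisfies $\delta\le\varepsilon/20$ and $\alpha\delta\le\theta$.

*Slices.* For $i\ge1$ define the distributions

$$\mu^i=2^i\big(x^{[2^{1-i}]}-x^{[2^{-i}]}\big).$$

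Then $\sum_i2^{-i}\mu^i=x$, and $\mu^j$ lies below $\mu^i$ for $j>i$. By Lemma 2(c), $B(\mu^i)\le2^{i+1}B(x)$. The following objects are built with independent randomness for each $i$.

*Sparse copies.* Let $\Pi^i_1,\dots,\Pi^i_K$ be independent unit-rate Poisson counting processes, drawn once. Set

$$u^i_t(m)=\Pi^i_m\big(\alpha\mu^i_t(m)\big)/\alpha.$$

Then $\mathbb Eu^i=\mu^i$. The processes are nondecreasing, so $\mathbb EB(u^i)=B(\mu^i)$. A process has a point in $[0,\xi]$ with probability at most $\xi$, so

$$\mathbb EA\big(\mathbf 1[u^i>0]\big)\le\alpha A(\mu^i)\le\alpha2^iA(x).\tag{8}$$

The total $\alpha|u^i_t|$ is Poisson with mean $\alpha$. Chernoff bounds give $\Pr(|u^i_t|<\frac23)\le e^{-\alpha/18}\le\delta$ and $\Pr(|u^i_t|>\frac43)\le e^{-\alpha/24}=\delta^2$. The variance of $|u^i_t|$ is $1/\alpha\le1$, so Cauchy–Schwarz gives

$$\mathbb E\big(|u^i_t|-\tfrac43\big)^+\le\delta.\tag{9}$$

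*Fallback.* Let $J^i$ be an independent sample of the cheaper slice $\mu^{i+1}$, as in Lemma 2(a). Put $g_t=\mathbf 1[|u^i_t|<\frac23]$ and $f^i=gJ^i$. Then $\mathbb Ef^i\le\delta\mu^{i+1}$.

For $g$ to rise at step $t$, some $\Pi^i_m$ must have a point in $(\alpha\mu^i_t(m),\alpha\mu^i_{t-1}(m)]$. These intervals are disjoint from those that determine $u^i_t$. Hence

$$\mathbb E(g_t-g_{t-1})^+\le\alpha\delta\,|(\mu^i_{t-1}-\mu^i_t)^+|.$$

Apply Lemma 2(d) conditionally on $J^i$, with $v=\mu^i$:

$$\mathbb EB(f^i)\le\delta B(\mu^{i+1})+\alpha\delta B(\mu^i)\le6\theta\,2^iB(x),\qquad\text{so}\qquad \mathbb EA(f^i)\le6\cdot2^iB(x).\tag{10}$$

*Fixed part and remainder.* Define

$$z^i={\rm thin}_{2/3}(u^i+f^i),\qquad r^i={\rm thin}_{2/3}\big((u^i-z^i)^+\big).$$

The fallback ensures $|z^i_t|=\frac23$ at every step. Also $z^i+r^i\le\max\{u^i,z^i\}\le u^i+f^i$. By Lemma 2(b) and Eq. 10,

$$\mathbb EB(z^i)\le8\cdot2^iB(x),\qquad \mathbb EB(r^i)\le10\cdot2^iB(x).\tag{11}$$

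Finally, $|r^i_t|\ge\min\{\frac23,|u^i_t|-\frac23\}=|u^i_t|-\frac23-(|u^i_t|-\frac43)^+$. By Eq. 9, $\mathbb E|r^i_t|\ge\frac13-\delta$.

*The schedule.* Define sequences of distributions and weights by

$$Y^0=\tfrac32z^1,\qquad \pi_0=\tfrac13,$$

$$Y^i=\tfrac32r^i+\big(1-\tfrac32|r^i|\big)\tfrac32z^{i+1},\qquad \pi_i=\tfrac23\,2^{-i}\qquad(1\le i\le n).$$

Before the session, draw one index $i$ with probability $\pi_i/Z$, where $Z=\sum_i\pi_i=1-\frac23 2^{-n}$. Let $I$ be a sample of $Y^i$, as in Lemma 2(a), using fresh randomness.

*Marginals.* The variables $r^i$ and $z^{i+1}$ are independent, and $\mathbb E(1-\frac32|r^i_t|)\le(1+3\delta)/2$. Therefore

$$\begin{aligned}Z\,\mathbb EI&\le\tfrac12\mathbb Ez^1+\sum_{i=1}^n\Big(2^{-i}\,\mathbb Er^i+(1+3\delta)2^{-i-1}\,\mathbb Ez^{i+1}\Big)\\&\le(1+3\delta)\sum_{i\ge1}2^{-i}\big(\mu^i+\delta\mu^{i+1}\big)\ \le\ (1+3\delta)(1+2\delta)\,x.\end{aligned}$$

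Since $\delta\le\varepsilon/20$ and $Z\ge1-\varepsilon/6$, we get $\mathbb EI_t\le(1+\varepsilon)x_t$.

*Runs.* The sequence $z^{i+1}$ is supported on slices $i+1$ and $i+2$, while $r^i$ is supported on slice $i$. So $z^{i+1}$ lies below $r^i$. Apply Lemma 2(d) to each realisation, with $v=\frac32r^i$, $w=\frac32z^{i+1}$, $g=1-|v|$ and $\gamma=\gamma'=1$. It gives

$$B(Y^i)\le3B(r^i)+\tfrac32B(z^{i+1}).$$

By Eq. 11, $\mathbb EB(Y^i)=O(2^i)B(x)$, and the same holds for $i=0$. Index $i$ has probability $O(2^{-i})$, so $\mathbb EB(I)=O(n)B(x)$.

*First visits.* Given index $i$, we have $I\le\mathbf 1[u^i>0]+\mathbf 1[u^{i+1}>0]+f^{i+1}$, with the first term absent for $i=0$. The functional $A$ is monotone and subadditive. By Eqs. 8 and 10, the conditional expectation of $A(I)$ is $O(2^i)(\alpha A(x)+B(x))$. Average over $i$. □

### A.4 Theorem 1 and its corollaries

**Theorem 1.** By Lemma 3 there is a universal $C_1$ with

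$$\mathbb E\,{\rm cost}(I)\le(1+\varepsilon)\big[S(x)+C_1n\alpha A(x)+C_1nB(x)\big].$$

Generate $x$ by Lemma 1 with the inflated prices $C_1n\alpha\,a_{me}$ and $C_1n\,b_{me}$. The bracket is the cost of $x$ at those prices. Hence

$$\mathbb E\,{\rm cost}(I)\le(1+\varepsilon)^3\Big[S(\sigma)+C_1n\alpha H\,A(\sigma)+\frac{C_1n(H+2)}\varepsilon B(\sigma)\Big].$$

Replacing $\varepsilon$ by $\varepsilon/7$ gives Eq. 4. □

**Corollary 1.** Raise $b_{me}$ from $p^{\rm ret}_m-p^{\rm cr}_m$ to $p^{\rm ret}_m$. This can only increase the policy's cost. It increases $B(\sigma)$ by at most $S(\sigma)$, since $S$ already charges a read for every use of an entry. Apply Theorem 1 with $\varepsilon=1$. □

**Corollary 2.** Give the policy the cost $s_t+\ell_{t-1}$ at step $t$, with $\ell_0=0$. Add to every prompt one extra entry with $a=0$ and $b=1$ on all models. The prices remain regular, and the extra entry costs any schedule $\sigma$ exactly $W(\sigma)$.

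Delaying the losses by one step changes a schedule's total loss by at most $W(\sigma)$, because only its switches and its last step contribute. So the policy's true cost is at most its modified cost. For the comparator, $S$ and $B$ each grow by at most $W(\sigma)$. Apply Theorem 1 and enlarge $C$.

For the second claim, use a single entry with $a=\Lambda_m$ and $b=1$. Take $\theta=1/T$ and $\varepsilon=\sqrt{W/T}$, and note that $S(\sigma)\le T$ and $B(\sigma)\le W$. □

### A.5 Theorem 2

**Part (i).** Use one fixed prompt, no output costs, and penalties in $\{0,\infty\}$. Normalise so that the first call to a model costs 1. Every later call costs at most $\theta$. Put

$$D=\big\lceil\tfrac12\lfloor\log_2K\rfloor\big\rceil,\qquad w=\Big\lfloor\tfrac14\log_2\min\Big\{K,\frac1{\theta\log_2K}\Big\}\Big\rfloor\ge1.$$

Then $2^{2w+D}\le K$ and $\theta D16^w\le1$. We construct a random session whose optimum is always at most $2^{w+1}$, and on which every deterministic policy uses at least $Dw2^w/32$ models in expectation. Yao's principle then gives ratio $Dw/64$.

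*Colourings.* For each $h\le w$, fix a family $\mathcal X_h$ of at most $3w^22^w$ maps $\{0,1\}^h\to\{0,1\}$ with the following property. For any disjoint $X,X'$ with $|X|+|X'|\le w$, some member is 1 on $X$ and 0 on $X'$. A random family works, since there are at most $2^{3w^2}$ such pairs and each fails with probability at most $e^{-3w^2}$.

*Models.* The models are pairs $(u,y)$ with $u\in\{0,1\}^w$ and $y\in\{0,1\}^{D+w}$. Any remaining models are never allowed. Draw independent uniform strings $z^0,\dots,z^w\in\{0,1\}^{D+w}$. The *hidden model* at $u$ is $(u,y_u)$, where

$$y_u=z^0\oplus\bigoplus_{j:\,u_j=1}z^j.$$

*The session.* There are $D$ sweeps, $r=0,\dots,D-1$. In sweep $r$, a model $(u,y)$ is *live* if $y$ and $y_u$ agree on their first $r$ bits. The *window* of a string is its bits $r+1,\dots,r+w$, and $y|_h$ denotes the first $h$ bits of that window.

Let $j=1+(r\bmod w)$. Pair each $u$ having $u_j=0$ with the vertex $u'$ obtained by flipping bit $j$. The sweep has stages $h=1,\dots,w$. Stage $h$ has one step for each pair $(u,u')$ and each $\chi\in\mathcal X_h$. That step allows

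- the live models $(u,y)$ with $\chi(y|_h)=0$, and
- the live models $(u',y')$ with $\chi((y'\oplus z^j)|_h)=1$.

*The optimum.* Since $y_{u'}\oplus z^j=y_u$, every step allows a hidden model. There are at most $Dw2^{w-1}\cdot3w^22^w\le2^wD16^w$ steps. Using only hidden models therefore costs at most $2^w+\theta2^wD16^w\le2^{w+1}$.

*What the policy knows.* We may tell the policy the first $r$ bits of every $z^k$ when sweep $r$ begins, and bit $r+h$ of $z^j$ when stage $h$ begins. These bits determine all steps so far. Direction $j$ was last used, if at all, in sweep $r-w$, which exposed $z^j$ only up to bit $r$. So each stage exposes a fresh uniform bit.

*One pair in one sweep.* Let $N$ count the models at $u$ or $u'$ that are live in sweep $r$ and have been used by its end. Uses in earlier sweeps count. We claim that $\mathbb EN\ge w/8$.

Store the windows of the live models used so far in two binary tries, one for $u$ and one for $u'$. Call $p\in\{0,1\}^h$ *matched* if $p$ is a node of the first trie and $p\oplus z^j|_h$ is a node of the second. Let $M_h$ be the number of matched strings of length $h$ at the end of stage $h$. Take $M_0$ at the start of the sweep, so $M_0\le N$.

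If $N\le w$, then $M_h\ge1$ for every $h\ge1$. Otherwise some $\chi\in\mathcal X_h$ is 1 on all depth-$h$ nodes of the first trie and 0 on all shifted depth-$h$ nodes of the second. Its step would allow none of the used models, although one of them served it. Hence, in all cases,

$$w\le N+\sum_{h=1}^wM_h.\tag{12}$$

Now expose the bit of stage $h+1$, before any new model is used. A matched string of length $h+1$ must have a matched parent. If neither a matched string nor its partner is a branching node, it has one matched child with probability $1/2$ and none otherwise. In every other case it has at most two. Each model first used during the stage then adds at most one matched string.

Let $b_h$ count the branching nodes at depth $h$ in the two final tries. Let $n_{h+1}$ count the models at $u$ or $u'$ first used in stage $h+1$. The tries only grow, so

$$\mathbb EM_{h+1}\le\tfrac12\mathbb EM_h+2\,\mathbb Eb_h+\mathbb En_{h+1}.$$

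Both $\sum_hb_h$ and $\sum_hn_h$ are at most $N$. Summing over $h$ gives $\sum_{h=1}^w\mathbb EM_h\le7\,\mathbb EN$. With Eq. 12 this proves the claim.

*All sweeps.* The counts $N$ over all pairs and sweeps have expected sum at least $D2^{w-1}w/8$. A model first used in sweep $r$ is live in sweep $r+k$ with conditional probability at most $2^{-k}$, because the later bits of $z^0$ are still unexposed. Each used model thus contributes at most 2 to that sum in expectation. The policy therefore uses at least $Dw2^w/32$ models in expectation. □

**Part (ii).** This is the standard coin-tossing argument for experts. Let $d=\lfloor\log_2K\rfloor$ and $n=\lfloor1/(8\varepsilon^2)\rfloor\ge1/(16\varepsilon^2)$. Allow $2^d$ models, indexed by $\{0,1\}^d$, and run $d$ phases of $n$ steps. At each step of phase $k$, toss a fair coin. Set $s_t(m)=1$ if bit $k$ of $m$ differs from the coin, and $s_t(m)=0$ otherwise.

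With probability $1/2$ the policy must either pay 1 or switch at price 1. Its expected cost is therefore at least $dn/2$. The best fixed model has $B=1$. A sum of $n$ random signs has mean absolute value at least $\sqrt{n/2}$, so this model has $\mathbb ES\le d(n/2-\sqrt{n/8})$. Hence

$$c\ge d\big(\sqrt{n/8}-\varepsilon n/2\big)\ge\tfrac d2\sqrt{n/8}\ge d/(23\varepsilon).\qquad□$$

### A.6 Propositions 1 and 2

**Proposition 1.** With the prices used for Cor. 1, minimising Eq. 3 over sequences of distributions is a linear program. Its value is at most twice the optimal bill. Round it by Lemma 3 with $\varepsilon=1$.

For hardness we use the theorem of Trevisan (2001): set cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. Take $\Delta=\lfloor1/\theta\rfloor$ and the normalisation of App. A.5(i). Use one model per set and one step per element, allowing the sets that contain it. A cover of size $k$ implies that there are at most $k\Delta$ steps, so it gives a schedule of cost at most $2k$. Conversely, the models used by any schedule form a cover of size at most its cost. □

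**Proposition 2(i).** Use one entry with write price 1, steps at integer times, and $\tau=3$. Repeat a period of four steps, which allow in turn only model 1, only model 2, either model, and only a uniformly random model.

The optimum spends the third step on the model that the fourth step excludes. No gap then exceeds 3, so $n$ periods cost at most $2+4n\theta$. With probability $1/2$, an online policy calls the same model in the third and fourth steps. The other model then has a gap of 4 and costs 1 in the next period. The policy's expected cost is at least $(n-1)/2$. Let $n\to\infty$. □

**Proposition 2(ii).** Cut time into epochs $[jR\tau,(j+1)R\tau)$. Form an auxiliary session without expiry by renaming entry $e$ as $(e,j)$ during epoch $j$. Run the policy of Cor. 1 on it. At each of the $R-1$ interior multiples of $\tau$ in an epoch, keep alive the longest prefix that each model has served in that epoch.

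Every entry cached in the auxiliary session is then unexpired in the real one until its epoch ends, so real calls cost no more. The keep-alives for an entry cost at most $Rp^{\rm cr}_m=p^{\rm cw}_m$ per epoch, which its auxiliary first use already pays. The real cost is thus at most twice the auxiliary cost.

Conversely, take any real schedule with keep-alives. Its auxiliary price exceeds its real price only at the first use of a pair $(m,e)$ in an epoch $j$, and by at most $p^{\rm cw}_m$. There are two cases.

- The schedule wrote that pair in epoch $j$ or $j-1$, paying $p^{\rm cw}_m$.
- It kept the pair unexpired throughout epoch $j-1$. This takes at least $R$ calls or keep-alives, which cost at least $Rp^{\rm cr}_m=p^{\rm cw}_m$.

Each real payment is charged for at most two epochs. The auxiliary optimum is therefore at most three times the real optimum, and the ratio is at most six times that of Cor. 1. □
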